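# The Critical Word Length of Successive Cancellation Decoders with Faulty Message Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Polar codes stop polarizing when the messages of their successive cancellation (SC) decoder are stored in faulty memory. In this paper, it is asked whether another code or other update rules can repair this. To this end, the tree of memory elements is retained, with independent transient faults and with only its root being read, while the code, the update rules, and a fault-free controller are left arbitrary. It is shown that, for any fixed finite-alphabet memory element in which every two words can be confused, the SC schedule supports no positive rate. Furthermore, for words made of symmetric finite-output binary cells with Bhattacharyya parameter $0<Z<1$, a sharp threshold is found at $\log\log N/\log(1/Z)$ cells per word, averaged over the levels, where $N$ is the blocklength. Below it by any constant factor, every code of positive rate fails. Above it by any constant factor, polar codes achieve the capacity of every finite-output binary symmetric-output channel, provided that the logic, the channel memory, and the partial sums are fault-free. Finally, for the erasure channel and ternary memory with erasure probability in $(0,1/2)$, the largest mutual information that reaches the root is shown to be $N\exp(-\Theta(\sqrt{\log N}))$, whereas the standard update rules lose a power of $N$.

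**Index Terms**—Polar codes, successive cancellation decoding, faulty decoding, strong data processing.

## I. Introduction

Memories that run at a reduced supply voltage occasionally return a value other than the one written. A channel decoder is a natural place to accept such faults, since its purpose is to remove noise. Following Varshney [1], this possibility has been examined in detail for LDPC codes, where the damage can be reduced by repeating messages [2] or by redesigning the update rules [3]. General constructions of fault-tolerant circuits [4], [5] also apply, but they replace the decoder by a different circuit.

For polar codes [6], the picture is less encouraging. Balatsoukas-Stimming and Burg [7] considered an SC decoder for the binary erasure channel (BEC) in which every stored message is erased with probability $\delta$. They proved that the total capacity of the synthetic channels shrinks by a factor $1-\delta$ at each of the $n=\log N$ levels. They then restored a positive rate, smaller than capacity, by making all but a fixed number of levels fault-free. Their analysis concerns one code and one pair of update rules. It leaves open whether the failure belongs to these choices or to the architecture, and how much redundancy the memory really needs.

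The usual converse tools do not decide this. Information percolation bounds [8], [9] are useful when fault-free paths from an input to the output are unlikely. In an SC decoder, however, every stored message feeds two later messages. For $\delta<1/2$, a constant fraction of the channel outputs therefore has a fault-free path to the root, however large $n$ is. A logarithmic relation between depth and word length is known for line networks [10], but there every relay is a cut. The limits of bounded-memory message passing in [11] concern one bit and one pass through a tree. An SC decoder makes $N$ passes, its inputs are correlated by the code, and its update rules depend on its earlier decisions.

*Contribution:* We keep the tree architecture, in which a node reads only its children and only the root is observed, and we assume independent transient faults. The code, the update rules, and the fault-free controller that supplies the partial sums are arbitrary. We prove three results.

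1. If the memory element is fixed, has finite alphabets, and can confuse any two words, then $B\ge N$ writes per level bring at most $Be^{-\Omega(\sqrt n)}$ nats about the codeword to the root (Theorem 1). Thus, the failure found in [7] belongs to the architecture.
2. If the words consist of symmetric finite-output binary cells with Bhattacharyya parameter $Z\in(0,1)$, then the rate achievable with the SC schedule over a finite-output binary memoryless symmetric (BMS) channel jumps from zero to capacity. The jump occurs at an average word length of $(1+o(1))\log n/\log(1/Z)$ (Theorem 2). Above it, no level of the message memory has to be fault-free.
3. On the hardware of [7], with $0<\delta<1/2$, the exponent $\sqrt n$ in the first result has the correct order (Theorem 3).

The converse rests on the following mechanism. Levels that preserve information about the codeword must also pass on information about their own faults. Later levels have to carry this information as well, so it grows geometrically until it no longer fits into the words. Entropy accumulation is familiar from noisy reversible circuits [12], but our nodes are free to discard information. We use a quantitative form of an inequality of Makarychev and Makarychev [13] to limit what they can discard. The positive half of Theorem 2 builds on the three-valued decoder of Hassani and Urbanke [14].

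*Outline:* Section II recalls polar codes, and Section III defines the decoders that we consider. The converse is proved in Section IV and the threshold in Section V. Section VI treats erasure faults, and Section VII concludes the paper. Statements called properties are proved in the Appendix.

*Notation:* Boldface letters denote vectors and strings, and $\mathbf V_{\mathcal S}$ is the subvector indexed by $\mathcal S$. We write $\log$ for the binary and $\ln$ for the natural logarithm. Mutual information is measured in nats, while code rates and the capacity $I(W)$ are measured in bits. The frame error rate (FER) refers to equiprobable messages.

## II. Polar Codes

### A. Polarizing Transformation

Consider a complete binary tree with $N=2^n$ leaves at level $0$ and its root at level $n$. Leaf $k$ carries the code bit $x_k^{(\emptyset)}=x_k$. A node $k$ at level $s$ with children $k',k''$ carries, for every $\mathbf s\in\{-,+\}^{s-1}$, the bits
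$$x_k^{(\mathbf s-)}=x_{k'}^{(\mathbf s)}\oplus x_{k''}^{(\mathbf s)},\qquad x_k^{(\mathbf s+)}=x_{k''}^{(\mathbf s)}.$$
The superscript is the *type* of the bit. The $N$ bits at the root determine $\mathbf x$. The polar code with information set $\mathcal A\subseteq\{-,+\}^n$ is obtained by fixing the root bits outside $\mathcal A$ to zero.

### B. Successive Cancellation Decoding

The root bits are decided in lexicographic order, with $-$ before $+$. Every node computes a log-likelihood ratio (LLR) for its current bit from the LLRs of its children. For type $\mathbf s+$, it also uses the *partial sum* $u=x_k^{(\mathbf s-)}$, which is known from earlier decisions.

We need the following consequence of Arıkan's polarization theorem and of channel symmetry [6, Theorem 1 and Section VI]. For every BMS channel $W$ and all $\tau,\tau'>0$, there is an $s_0\ge1$ such that a fraction of at least $I(W)-\tau$ of the types of length $s_0$ are *$\tau'$-good*. This means that the LLR computed with correct partial sums is zero or has the wrong sign with probability at most $\tau'$, whichever word is sent.

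We also use the rules of [7], [14] for messages in $\{-1,0,+1\}$, where $+1$ stands for the bit $0$, $-1$ for the bit $1$, and $0$ for an erasure:
$$f^-(m_1,m_2)=m_1m_2,\qquad f^+(m_1,m_2,u)=\operatorname{sgn}\big((-1)^um_1+m_2\big).$$
Suppose that $u$ is correct and that the inputs are independent, each being $0$ with probability at most $\epsilon$ and of the wrong sign with probability at most $\gamma$. The corresponding probabilities for the output are then at most
$$(2\epsilon,\,2\gamma)\ \text{ for } f^-,\qquad(\epsilon^2+2\gamma,\ \gamma^2+2\epsilon\gamma)\ \text{ for } f^+.\tag{1}$$

## III. Faulty Tree Decoders

### A. Fault Model

SC hardware stores its messages in a tree of memory elements (MEs) [15]. As in [7], faults appear when an ME is written. An ME at level $s\ge1$ is described by a channel $Q_s$ with finite alphabets. If the word $m$ is written, the ME holds a sample from $Q_s(\cdot|m)$ until the next write. Different writes are affected independently.

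**Definition 1.** The *overlap* of a channel $Q$ is
$$\xi(Q)\triangleq\min_{m,m'}\sum_v\min\{Q(v|m),Q(v|m')\}.$$

Thus, $\xi(Q)>0$ means that every two words can be confused. The ME of [7] is the ternary erasure channel TEC$(\delta)$, which replaces its input by $0$ with probability $\delta$. Its overlap is $\delta$.

### B. Decoder Model

Let $\mathbf X\in\{0,1\}^N$ have any distribution, and let it be sent over a binary-input memoryless channel.

**Definition 2.** A *tree decoder* consists of a rooted tree with levels $0,\dots,n$ and a fault-free controller. The $N$ leaves are at level $0$ and hold the channel outputs, and every other node has an ME. Decoding takes a bounded number of rounds.

In each round, the controller selects a level $s\ge1$, with $s=1$ in the first round. Levels $s,\dots,n$ are rewritten in this order. Each node writes an arbitrary function of the contents of its children and of the root values of all earlier rounds. The controller then reads the root. The selected levels, the stopping time, and the final decision are functions of the root values read so far.

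We denote the sequence of root values by $\mathbf T$, and we let $B\ge N$ be an upper bound on the expected number of writes at each level. The *SC schedule* is the case of a complete binary tree in which level $s$ is rewritten once for each type of length $s$, in lexicographic order. It has $B=N$.

*Remark:* Definition 2 allows nonlinear codes, larger kernels, repeated attempts, and adaptive backtracking. It includes list decoding [16], in which a word holds one quantized LLR per path. It does not include decoders that read intermediate levels directly, that let a node read back its own ME, or that pass soft messages from intermediate levels toward the leaves.

### C. Information Carried by the Levels

An *epoch* of level $s$ lasts from one rewriting of that level until the next one, or until decoding ends. The entire run is the only epoch of level $0$. Every epoch of level $s-1$ splits into consecutive epochs of level $s$. We can therefore label the epochs of level $s$ by strings $\mathbf s$ of $s$ positive integers, ordered lexicographically.

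Let $\mathbf M^{\mathbf s}$ be the words written to level $s$ in epoch $\mathbf s$, and let $\mathbf V^{\mathbf s}$ be the words stored. At level $0$, the latter are the channel outputs. Let $\mathbf T^{\mathbf s}$ be the root values read during the epoch, and let $\mathbf T^{<\mathbf s}$ be those read in epochs with smaller labels. Whether epoch $\mathbf s$ occurs is a function of $\mathbf T^{<\mathbf s}$. If it does not occur, then $\mathbf M^{\mathbf s}$, $\mathbf V^{\mathbf s}$, and $\mathbf T^{\mathbf s}$ are empty.

We generate the channel noise and the faults from independent noise variables, one for each node and each label of its level. Let $\boldsymbol\Delta_s$ collect those of levels $0,\dots,s$. For a set $\mathcal S$ of nodes at level $s$, define
$$K\triangleq I(\mathbf X;\mathbf T),\qquad G_s\triangleq I(\boldsymbol\Delta_s;\mathbf T|\mathbf X),\qquad A_s(\mathcal S)\triangleq\sum_{|\mathbf s|=s}I(\mathbf V^{\mathbf s}_{\mathcal S};\mathbf T^{\mathbf s}|\mathbf T^{<\mathbf s}).$$
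Here, $G_s$ is what the controller learns about the noise up to level $s$. All these quantities are finite, since $\mathbf T$ takes finitely many values.

**Property 1.** *Let $\mathcal N_s$ be the set of all nodes at level $s$.*

*(i) $A_s(\mathcal N_s)=K+G_s$.*

*(ii) For $s\ge1$, $\ \sum_{|\mathbf s|=s}I(\mathbf V^{\mathbf s};\mathbf T^{\mathbf s}|\mathbf M^{\mathbf s},\mathbf T^{<\mathbf s})=G_s-G_{s-1}$.*

*(iii) If a random set $\mathcal S\subseteq\mathcal N_s$ contains each node with probability at most $\pi$, then*
$$\mathbb E[A_s(\mathcal S)]\le\min\{K,\pi N\}+\pi G_s.$$

Here and below, random sets of nodes belong to the analysis and are independent of the decoder.

## IV. No Code Achieves a Positive Rate

In this section, we compare the transient faults with the permanent removal of random nodes. Removal cuts off almost all leaves after sufficiently many levels. We show that the decoder can do better than this only by increasing $G_s$.

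### A. A Single Memory Element

Let $M$ be a written word and $V$ the stored word. The root values do not depend on $M$ through $V$ alone, because other nodes hold correlated words. We therefore need an inequality that assumes no Markov chain.

**Property 2.** *Let $Q$ have at most $q$ inputs and overlap $\xi$. Let $M,V,T$ be finite random variables with $P_{V|M}=Q$. Then*
$$\frac\xi\ell\,\big(I(M;T)-\alpha\big)\le I(M;T|V)+I(V;T|M)\tag{2}$$
*holds in each of the following cases.*

*(i) $\alpha\in(0,1]$ and $\ell=16\ln(eq/\alpha)$.*

*(ii) All transition probabilities of $Q$ are at least $c>0$, $\alpha=0$, and $\ell=34+16\ln(1/c)$.*

An inequality of this form, with a constant that depends on the joint distribution of $(M,V)$, is given in [13, Theorem 3]. We need the explicit dependence on $\xi$, and we need uniformity in the distribution of $M$, over which we have no control.

### B. A Single Level

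Fix $\alpha\ge0$. We call $\kappa_s\in[0,1]$ *admissible* if (2), with $\xi/\ell$ replaced by $\kappa_s$, holds whenever $P_{V|M}=Q_s$. The value $\kappa_s=0$ is always admissible.

**Proposition 1.** *Let $s\ge1$, let $\kappa_s$ be admissible, and let $\mathcal S\subseteq\mathcal N_s$. Form $\mathcal S'$ by removing each node of $\mathcal S$ independently with probability $\kappa_s$, and let $\mathcal C$ be the set of children of $\mathcal S'$. Then*
$$A_s(\mathcal S)\le\mathbb E[A_{s-1}(\mathcal C)]+2(G_s-G_{s-1})+\alpha\kappa_sB\frac{|\mathcal S|}{|\mathcal N_s|}.$$

*Proof:* Fix a label $\mathbf s$ and condition on a value of $\mathbf T^{<\mathbf s}$ for which this epoch occurs. We drop the superscripts and write $T=\mathbf T^{\mathbf s}$ and $\mathcal S=\{1,\dots,j\}$. Given $\mathbf M$, the entries of $\mathbf V$ are independent outputs of $Q_s$.

Let $\tilde M_k$ equal $M_k$ if $k\in\mathcal S'$, and a blank otherwise. We exchange one coordinate at a time, as in the tensorization arguments of [9]. With $C_k\triangleq(V_1,\dots,V_{k-1},\tilde M_{k+1},\dots,\tilde M_j)$, telescoping gives
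$$I(\mathbf V_{\mathcal S};T)-\mathbb E[I(\mathbf M_{\mathcal S'};T)]=\sum_{k=1}^j\big[I(V_k;T|C_k)-(1-\kappa_s)I(M_k;T|C_k)\big].$$
By expanding $I(M_k,V_k;T|C_k)$ in both orders, we can write the $k$-th term as
$$I(V_k;T|M_k,C_k)-I(M_k;T|V_k,C_k)+\kappa_sI(M_k;T|C_k).$$
Given $C_k$, the channel from $M_k$ to $V_k$ is still $Q_s$. By admissibility, the term is at most $2I(V_k;T|M_k,C_k)+\alpha\kappa_s$.

Given $M_k$, the word $V_k$ is independent of $(\mathbf M,\mathbf V_{<k},\mathcal S')$, and this triple determines $C_k$. Hence
$$I(V_k;T|M_k,C_k)\le I(V_k;T,\mathbf M,\mathbf V_{<k},\mathcal S'|M_k)=I(V_k;T|\mathbf M,\mathbf V_{<k}).$$
Summing over $k$, we obtain
$$I(\mathbf V_{\mathcal S};T)\le\mathbb E[I(\mathbf M_{\mathcal S'};T)]+2I(\mathbf V;T|\mathbf M)+\alpha\kappa_s|\mathcal S|.\tag{3}$$

We now average (3) over $\mathbf T^{<\mathbf s}$ and sum over $\mathbf s$. By linearity of expectation, we may use the same set $\mathcal S'$ in every epoch, which makes the removal permanent. The second terms sum to $2(G_s-G_{s-1})$ by Property 1(ii). The third terms give the stated bound, since the expected number of epochs is at most $B/|\mathcal N_s|$.

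For the first terms, let $\mathbf t$ be an epoch of level $s-1$. For every epoch $\mathbf s$ inside $\mathbf t$, the vector $\mathbf M^{\mathbf s}_{\mathcal S'}$ is a function of $(\mathbf V^{\mathbf t}_{\mathcal C},\mathbf T^{<\mathbf s})$. The chain rule then gives
$$\sum_{\mathbf s\text{ inside }\mathbf t}I(\mathbf M^{\mathbf s}_{\mathcal S'};\mathbf T^{\mathbf s}|\mathbf T^{<\mathbf s})\le I(\mathbf V^{\mathbf t}_{\mathcal C};\mathbf T^{\mathbf t}|\mathbf T^{<\mathbf t}),$$
and the right-hand sides sum to $A_{s-1}(\mathcal C)$. ∎

### C. Many Levels

**Proposition 2.** *Let $0\le r<t\le n$, let the $\kappa_s$ be admissible, and let $\pi=\prod_{s=r+1}^t(1-\kappa_s)$. Then*
$$G_t\ge(2-\pi)G_r+K-\min\{K,\pi N\}-\alpha B.\tag{4}$$

*Proof:* Start from $\mathcal N_t$ and apply Proposition 1 at levels $t,t-1,\dots,r+1$. The set reached at level $s$ contains each node with probability $\pi_s=\prod_{s<j\le t}(1-\kappa_j)$. Moreover, $\sum_{s=r+1}^t\kappa_s\pi_s=1-\pi\le1$. Using Property 1(i) at level $t$ and Property 1(iii) at level $r$, we get
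$$K+G_t\le\min\{K,\pi N\}+\pi G_r+2(G_t-G_r)+\alpha B,$$
which is (4). ∎

**Theorem 1.** *Consider any tree decoder, any binary-input memoryless channel, and any distribution of $\mathbf X$. Let $\mathcal L\subseteq\{1,\dots,n\}$ be a set of levels at which both alphabets of $Q_s$ have at most $q$ letters, where $q\ge3$. Put*
$$\Lambda\triangleq\sum_{s\in\mathcal L}\xi(Q_s),\qquad\rho\triangleq\frac{I(\mathbf X;\mathbf T)}B.$$
*If $\rho>0$, then*
$$\Lambda\le128\,\ln\frac{11q}\rho\,\ln\frac{4\ln q}\rho.\tag{5}$$
*If, in addition, all transition probabilities at the levels in $\mathcal L$ are at least $c>0$, then*
$$\Lambda\le\Big(272+128\ln\frac1c\Big)\ln\frac{4\ln q}\rho.\tag{6}$$

*Proof:* Note that $\rho\le1$, since $B\ge N$. For (5), use Property 2(i) with $\alpha=\rho/4$. For (6), use Property 2(ii). Set $\kappa_s=\xi(Q_s)/\ell\le1/16$ for $s\in\mathcal L$ and $\kappa_s=0$ otherwise. In both cases, $\alpha B\le K/4$. With $y\triangleq\ln(4\ln q/\rho)$, it suffices to show that $\sum_s\kappa_s\le8y$.

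Starting from level $1$, divide the levels into consecutive windows. Close the first window as soon as its $\kappa_s$ sum to at least $\ln(4/\rho)$, and close every later window as soon as they sum to at least $\ln4$. If the first window never closes, then $\sum_s\kappa_s\le y$ and we are done.

In the first window, $\pi N\le\rho B/4=K/4$. By (4), $G_t\ge K/2$ at its last level $t$. In each later window, $\pi\le1/4$ and $G_r\ge K/2$, so that
$$G_t\ge\tfrac74G_r-\tfrac14K\ge\tfrac54G_r.$$
Every window closes at a level $t\in\mathcal L$, where Property 1(i) gives $G_t\le A_t(\mathcal N_t)\le B\ln q$. If $j$ later windows are closed, it follows that $(5/4)^j\le2\ln q/\rho$, and hence $j\le4.5(y-\ln2)$. Counting also the unfinished window, we conclude that
$$\sum_s\kappa_s\le y+\tfrac1{16}+1.5(j+1)\le8y.\qquad∎$$

If all levels use the same fixed ME $Q$ with $\xi(Q)>0$, then (5) yields
$$I(\mathbf X;\mathbf T)\le Be^{-\Omega(\sqrt n)}.\tag{7}$$
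By Fano's inequality, under the SC schedule the FER of every sequence of codes with rate bounded away from zero tends to $1$. Recomputation on the same tree helps only if it multiplies the number of writes by $e^{\Omega(\sqrt{\log N})}$, which exceeds every power of $\log N$. If the words have a fixed length and suffer independent bit flips, then (6) improves (7) to $Be^{-\Omega(n)}$.

Theorem 1 places no condition on the levels outside $\mathcal L$. Thus, the protection scheme of [7] must leave only a bounded number of levels unprotected, whichever code and update rules are used.

## V. Critical Word Length

We now let the words grow. A *cell* is a BMS channel $P$ with a finite output alphabet and
$$Z\triangleq\sum_v\sqrt{P(v|0)P(v|1)}\in(0,1).$$
A cell that is erased with probability $\delta$ has $Z=\delta$, and one that is flipped with probability $\delta$ has $Z=2\sqrt{\delta(1-\delta)}$. An ME at level $s$ consists of $b_s\ge1$ independent cells, so that $Q_s=P^{\otimes b_s}$. Define
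$$\bar b\triangleq\frac1n\sum_{s=1}^nb_s,\qquad b^*\triangleq\frac{\log n}{\log(1/Z)}.$$
Under the SC schedule, $\bar b$ is the average number of cells per write.

**Property 3.** *$\xi(P^{\otimes b})\ge Z^be^{-O(\sqrt b)}$, where the implied constant depends only on $P$.*

### A. Unequal Protection of the Messages

To match Property 3, a stored message should be misread with probability about $Z^b$. Repetition achieves this for two messages. The rules $f^\pm$ need three messages, and three binary words cannot all be at distance $b$ from each other. However, the message $0$ is rare on a good synthetic channel, so it needs much less protection. This is a simple case of message-wise unequal error protection [17].

**Property 4.** *For even $b$, store $+1$ as $0^b$, $-1$ as $1^b$, and $0$ as $0^{b/2}1^{b/2}$. There is a read rule that misreads each of $\pm1$ with probability at most $2Z^b$, and that misreads $0$ with a probability $\nu(b)$ tending to zero as $b\to\infty$.*

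### B. The Threshold

**Theorem 2.** *Fix a cell $P$, a finite-output BMS channel $W$, a rate $0<R<I(W)$, and $\eta\in(0,1)$. Consider tree decoders with the SC schedule, and let $n\to\infty$.*

*(i) If $\bar b\le(1-\eta)b^*$, then the FER tends to $1$ for all codes of rate at least $R$, all update rules, and all controllers.*

*(ii) There are word lengths with $\bar b\le(1+\eta)b^*$ for large $n$ and with $O(N)$ cells in total, together with update rules and polar codes of rate at least $R$, whose FER tends to $0$. The controller only takes bit decisions and computes partial sums.*

*Proof:* (i) By Markov's inequality, at least $\eta n/2$ levels have $b_s\le(1-\eta/2)b^*$. Let $\mathcal L$ be the set of these levels. Property 3 gives $\Lambda\ge n^{\eta/2-o(1)}$, and we can take $\ln q=O(\ln n)$. By (5), $I(\mathbf X;\mathbf T)\le N\exp(-n^{\eta/4-o(1)})$. Fano's inequality completes the proof.

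(ii) We analyze the decoder with correct partial sums. Given the transmitted word, the messages of two sibling nodes are then independent. For a type $\mathbf s$ with ternary messages, let $\epsilon_{\mathbf s}$ and $\gamma_{\mathbf s}$ be the probabilities that the message *as read* is $0$ and that it has the wrong sign, each maximized over nodes and transmitted words. We follow these numbers along a uniformly random type.

Put $\tau=(I(W)-R)/3$ and $\beta=(1+\eta/2)/\ln(1/Z)$. Choose $a\in(0,1)$ with $a(1+\eta/2)>1$, and then $D\ge1$ with
$$\mu\triangleq\tfrac12\big(2^a+(3/D)^a\big)<1.$$
Put $y_*=20000/\tau$, and choose $w_*\in(0,1/D]$ with $w_*+\sqrt{w_*}\le e^{-y_*}$. Let $h=\lceil\ln n/\ln(10/9)\rceil$ and $n_1=n-h$. For $s\le n_1$, let $b_s$ be the least even integer not below $b_0+\beta\ln s$. The constant $b_0$ is chosen last. Finally, write $w=\epsilon+D\gamma$.

*Levels $1,\dots,s_0$.* These levels run the exact SC rules, and level $s_0$ stores only the sign of its LLR, in the format of Property 4. The LLRs of the earlier levels belong to a finite set that does not depend on $n$. We store the index of each LLR by repeating its bits. For fixed $s_0$, the probability that any word used for a given message at level $s_0$ is misread tends to zero as $b_0\to\infty$.

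By Section II-B, we can therefore choose first $s_0$ and then $b_0$ so that
$$w^a\le\tau w_*^a/2\tag{8}$$
for a fraction of at least $I(W)-\tau$ of the types of length $s_0$. We condition on such a prefix.

*Levels $s_0+1,\dots,n_1$.* These levels use $f^\pm$ and the format of Property 4. By (1), the rule $f^-$ turns $w$ into at most $2w$. The rule $f^+$ turns it into at most $w^2+2w/D$, which is at most $3w/D$ if $w\le1/D$.

Storage adds at most $2Z^{b_s}$ to $\epsilon$, and at most $\nu(b_s)\epsilon+2Z^{b_s}$ to $\gamma$. It thus turns $w$ into at most $(1+D\nu(b_s))w+\zeta_s$, where $\zeta_s\triangleq2(D+1)Z^{b_s}$. For large $b_0$, we have $(1+D\nu(b_s))^a\mu\le1$ for all $s$. Since $x\mapsto x^a$ is subadditive, the value $w_s$ at level $s$ satisfies
$$\mathbb E[w_s^a\mid\text{first }s-1\text{ symbols}]\le w_{s-1}^a+\zeta_s^a\qquad\text{whenever }w_{s-1}\le w_*.$$
Moreover, $\sum_s\zeta_s^a=O\big(Z^{ab_0}\sum_ss^{-a(1+\eta/2)}\big)$, which is at most $\tau w_*^a/2$ for large $b_0$.

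Stop the process when it first exceeds $w_*$. By (8) and Markov's inequality, this happens by level $n_1$ with probability at most $\tau$. We condition on a prefix of length $n_1$ with $w_{n_1}\le w_*$.

*Levels $n_1+1,\dots,n$.* These levels also use $f^\pm$. Following [14, Lemma 7], consider $z=\epsilon+\sqrt\gamma$. If $z\le1$, then (1) shows that the two rules turn $z$ into at most $2z$ and $5z^{3/2}$, respectively.

Put $c_j=y_*(10/9)^j$. At level $n_1+j$, we store each message as two bits, each repeated $O(c_j)$ times, so that its misreading probability $\zeta$ satisfies $\zeta+\sqrt\zeta\le e^{-c_j}/2$. Let $y_j$ be the value of $\ln(1/z)$ at this level. Then $y_0\ge y_*$. As long as $y_{j-1}\ge100$, a minus step and a plus step give, respectively,
$$y_j\ge\min\{y_{j-1}-\ln4,\ c_j\},\qquad y_j\ge\min\{\tfrac32y_{j-1}-\ln10,\ c_j\}.$$
The conditional mean of $1/y_j$ is therefore at most $0.85/y_{j-1}+1/c_j$.

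Let $\mathcal E_j$ be the event that $y_i\ge100$ for all $i<j$. Induction gives
$$\mathbb E[1/y_j;\,\mathcal E_j]\le18\,(0.9)^j/y_*.$$
Hence, some $y_j$ falls below $100$ with probability at most $18000/y_*$. Since $(0.9)^h\le1/n$, the probability that $\mathcal E_h$ holds and $y_h<n$ is at most $18/y_*$. Thus, $y_h\ge n$ except with probability at most $\tau$.

In total, a fraction of at least $I(W)-3\tau=R$ of the types of length $n$ satisfy $\epsilon_{\mathbf s}+\gamma_{\mathbf s}\le e^{-n}$. Let $\mathcal A$ consist of these types. The actual decoder has correct partial sums until its first wrong decision, so its FER is at most $2^ne^{-n}$.

Finally, $\sum_jc_j=O(n)$, so that $\bar b\le\beta\ln n+O(1)\le(1+\eta)b^*$ for large $n$. The number of cells is $\sum_s2^{n-s}b_s=O(N)+O(n2^h)=O(N)$. ∎

In other words, for every rate strictly between zero and capacity, reliable decoding with the SC schedule takes
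$$(1+o(1))\,\frac{N\log N\,\log\log N}{\log(1/Z)}$$
cell writes. Polar codes attain this number, and no other code improves its leading constant.

## VI. Optimal Throughput Under Erasure Faults

We return to the hardware of [7]. With the standard update rules, the capacities of the synthetic channels of the BEC$(p)$ sum to $N(1-p)(1-\delta)^n$ [7, Proposition 2]. This is much smaller than the bound (7). We show that other update rules close the gap.

### A. Routing of Sparse Pulses

We unroll the SC schedule into a butterfly graph. Its vertices at level $s$ are the pairs $(\mathbf s,k)$ with $\mathbf s\in\{-,+\}^s$ and $k\in\mathcal N_s$. Two edges lead from $(\mathbf s,k)$ to the vertices $(\mathbf s\pm,\text{parent of }k)$. The vertices reachable from leaf $i$ form a complete binary tree $\mathcal B_i$.

Let $0<\delta<1/2$, $0\le p<1$, and $\omega_0\triangleq1/(2(1-\delta))$. Since $\omega_0<1$, we can fix a small $\eta\in(0,1)$ and a large integer $d\ge2$ such that
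$$\frac d{d-1}\big(1+(1-\eta)\log\omega_0\big)<1-\eta.\tag{9}$$
Put $m=\lceil\sqrt n\rceil$, $m_1=\lceil\eta m\rceil$, and $m_2=m-m_1$. Define $\theta,g,\omega,\lambda$ by
$$(1+\theta)^{m_1}=64d,\qquad g=\frac{1+\theta}2,\qquad\omega=\frac g{1-\delta},\qquad\lambda=\frac{g^{2m}}{(1+\theta)^n}.$$
Then $\theta=\Theta(1/\sqrt n)$, $\omega\to\omega_0$, and $\lambda=e^{-\Theta(\sqrt n)}$. We assume throughout that $n$ is large.

Let the inputs $X_i$ be independent, with $\mathbb P[X_i=1]=\lambda$. A vertex *carries a pulse* if it holds $-1$. At design time, we *enable* each edge independently with probability $\omega$. A vertex writes $-1$ if an enabled edge enters it from a vertex with a pulse, and it writes $0$ otherwise.

An edge is *open* if it is enabled and the write at its head is not erased. This has probability $g$. The pulses thus multiply just fast enough to survive the faults, but slowly enough to remain sparse.

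The controller recognizes a pulse by the branching pattern of its descendants. We call the levels that are multiples of $m$ *boundaries*.

**Definition 3.** A vertex at the last boundary is *certified* if an enabled path, possibly empty, leads from it to a pulse at level $n$. A vertex at an earlier boundary is certified if $d$ enabled paths lead from it to certified vertices at the next boundary, and these paths are at $d$ distinct vertices after $m_1$ steps.

Let $\hat X_i$ indicate that leaf $i$ is certified. It is a function of $\mathbf T$ and of the set of enabled edges.

**Property 5.** *$\mathbb P[\hat X_i=1|X_i=1]\ge(1-p)\theta/8$.*

**Property 6.** *$\mathbb P[\hat X_i=1|X_i=0]\le e^{-\Omega(\sqrt n)}$.*

### B. The Optimal Order

**Theorem 3.** *Consider the BEC$(p)$ with fixed $p<1$ and the SC schedule, with every ME equal to the TEC$(\delta)$ for a fixed $0<\delta<1/2$. The supremum over all input distributions and update rules satisfies*
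$$\sup I(\mathbf X;\mathbf T)=N\exp\big(-\Theta(\sqrt{\log N})\big).$$

*Proof:* The upper bound is (7). For the lower bound, let $\mathcal D$ be the set of enabled edges. The $X_i$ are independent of each other and of $\mathcal D$, so
$$I(\mathbf X;\mathbf T|\mathcal D)\ge\sum_iI(X_i;\mathbf T,\mathcal D)\ge\sum_iI(X_i;\hat X_i).$$
By Property 6, $\mathbb P[\hat X_i=1]\le\lambda+e^{-\Omega(\sqrt n)}=o(\theta)$. Pinsker's inequality and Property 5 then give
$$I(X_i;\hat X_i)\ge2\lambda\big(\mathbb P[\hat X_i=1|X_i=1]-\mathbb P[\hat X_i=1]\big)^2=\Omega(\lambda\theta^2).$$
Hence, some fixed choice of $\mathcal D$ achieves $I(\mathbf X;\mathbf T)\ge Ne^{-O(\sqrt n)}$. ∎

Theorem 3 concerns the mutual information of one decoder run. This amount can be delivered reliably by an outer code over many independent runs, decoded by the controller. We make no claim about the FER of a single run.

## VII. Conclusion

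We studied decoders that keep the tree of an SC decoder, read only its root, and suffer independent transient memory faults. With a fixed finite-alphabet ME of positive overlap, no code and no update rules give a positive rate under the SC schedule. For ternary erasure faults with $0<\delta<1/2$, we determined the order of the optimal exponent. With words made of symmetric cells, the achievable rate jumps from zero to capacity at $\log\log N/\log(1/Z)$ cells per write, and polar codes attain this threshold.

These results are asymptotic, and the constants in Theorem 1 are too large to be informative at practical blocklengths. Fault-free logic, channel memory, and partial sums strengthen the converse, but they are assumptions of Theorem 2(ii). Whether the same threshold holds with faulty partial sums remains open.

## Appendix: Proofs of Properties 1–6

*Proof of Property 1:* Fix a label $\mathbf s$ of length $s$. The past $\mathbf T^{<\mathbf s}$ does not depend on any noise variable whose label begins with $\mathbf s$. Given the past, $\mathbf V^{\mathbf s}$ is a function of $(\mathbf X,\boldsymbol\Delta_s)$. Also, $\mathbf T^{\mathbf s}$ is then a function of $\mathbf V^{\mathbf s}$ and of the noise variables whose labels strictly extend $\mathbf s$. The latter are independent of $(\mathbf X,\boldsymbol\Delta_s,\mathbf T^{<\mathbf s})$. Hence
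$$I(\mathbf V^{\mathbf s};\mathbf T^{\mathbf s}|\mathbf T^{<\mathbf s})=I(\mathbf X,\boldsymbol\Delta_s;\mathbf T^{\mathbf s}|\mathbf T^{<\mathbf s}),$$
and the chain rule gives (i).

The same argument, applied to $\mathbf M^{\mathbf s}$ and $\boldsymbol\Delta_{s-1}$, gives $\sum_{\mathbf s}I(\mathbf M^{\mathbf s};\mathbf T^{\mathbf s}|\mathbf T^{<\mathbf s})=K+G_{s-1}$. Given the past, $\mathbf M^{\mathbf s}\to\mathbf V^{\mathbf s}\to\mathbf T^{\mathbf s}$ is a Markov chain. Subtracting the two identities proves (ii).

For (iii), let $\mathbf X[\mathcal S]$ and $\boldsymbol\Delta[\mathcal S]$ be the inputs and noise variables of the subtrees rooted in $\mathcal S$. Together with the past, they determine $\mathbf V^{\mathbf s}_{\mathcal S}$. Therefore,
$$A_s(\mathcal S)\le I(\mathbf X[\mathcal S],\boldsymbol\Delta[\mathcal S];\mathbf T)\le I(\mathbf X[\mathcal S];\mathbf T)+I(\boldsymbol\Delta[\mathcal S];\mathbf T,\mathbf X).$$
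The first term is at most $K$, and it is also at most the number of leaves below $\mathcal S$, whose mean is at most $\pi N$.

For the second term, we argue as in Shearer's lemma. Order $\mathcal N_s$ and put
$$g_k=I\big(\boldsymbol\Delta[\{k\}];\mathbf T,\mathbf X,\boldsymbol\Delta[\{j:j<k\}]\big).$$
By the chain rule, the second term is at most $\sum_{k\in\mathcal S}g_k$. The noise variables are independent of each other and of $\mathbf X$, so $\sum_kg_k=G_s$. Taking the expectation over $\mathcal S$ proves (iii). ∎

*Proof of Property 2:* We may assume that $\xi>0$, and we ignore values of probability zero. Let $J$ be the right-hand side of (2). Define the vectors $\mathbf a_m=\sqrt{P_{T|M=m}}$ and $\mathbf c_v=\sqrt{P_{T|V=v}}$. The squared Euclidean distance between the square roots of two distributions is at most their relative entropy. Comparing both vectors with $\sqrt{P_{T|M=m,V=v}}$, we get
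$$\mathbb E\|\mathbf a_M-\mathbf c_V\|^2\le2J.$$
For any $m,m'$, Definition 1 gives
$$\xi\|\mathbf a_m-\mathbf a_{m'}\|^2\le2\sum_vQ(v|m)\|\mathbf a_m-\mathbf c_v\|^2+2\sum_vQ(v|m')\|\mathbf a_{m'}-\mathbf c_v\|^2.$$
Average this over two independent copies $M,M'$. With $L=L(m,t)\triangleq P(m,t)/(P(m)P(t))$, convexity of the squared Hellinger distance yields
$$\sum_{m,t}P(m)P(t)(\sqrt L-1)^2\le\mathbb E\|\mathbf a_M-\mathbf a_{M'}\|^2\le8J/\xi.\tag{10}$$

We have $I(M;T)=\sum_{m,t}P(m)P(t)\phi(L)$, where $\phi(x)=x\ln x-x+1\ge0$. We use the standard comparison (cf. [18])
$$\phi(x)\le(2+\max\{0,\ln x\})(\sqrt x-1)^2.\tag{11}$$
To check it, put $x=y^2$. Use $\ln y\le2(y-1)/(y+1)$ for $y\le1$, and $\ln y\le(y^2-1)/(2y)$ for $y\ge1$. In both cases, the remaining inequality is $(y-1)^2\ge0$.

(i) If $P(m)\ge(\alpha/q)^2$, then $L\le(q/\alpha)^2$. By (10) and (11), these $m$ contribute at most $16\ln(eq/\alpha)J/\xi$ to $I(M;T)$. Every other $m$ contributes at most $P(m)\ln(1/P(m))\le\sqrt{P(m)}\le\alpha/q$. This proves (2).

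(ii) By (10) and (11), the pairs with $L\le(e/c)^2$ contribute at most $(32+16\ln(1/c))J/\xi$. For the others, put $\tilde P(m|t)=\sum_vP(v|t)P(m|v)$. Since $P(v)\ge c$, we have $\tilde P(m|t)\le P(m)/c$. Convexity of relative entropy gives
$$I(M;T|V)\ge\sum_{m,t}P(t)\tilde P(m|t)\,\phi\!\left(\frac{P(m|t)}{\tilde P(m|t)}\right).$$
All terms are nonnegative. If $L>(e/c)^2$, the corresponding term is at least
$$P(m,t)\big(\ln(cL)-1\big)\ge\tfrac12P(m,t)\ln L\ge\tfrac12P(m)P(t)\phi(L).$$
These pairs therefore contribute at most $2J\le2J/\xi$ to $I(M;T)$. ∎

*Proof of Property 3:* Consider two words at Hamming distance $j\le b$. By symmetry, the overlap of their output distributions is $Z^j\,\mathbb E[e^{-|L|/2}]$. Here, $L$ is the sum of the LLRs of $j$ independent outputs drawn from $\sqrt{P(v|0)P(v|1)}/Z$. These LLRs are bounded and have mean zero, so $\mathbb E|L|=O(\sqrt b)$. Jensen's inequality and $Z^j\ge Z^b$ give the claim. ∎

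*Proof of Property 4:* Let $L_1$ and $L_2$ be the sums of $\ln(P(v|0)/P(v|1))$ over the two halves of the word, and put $t=b\ln(1/Z)$. Read $0$ if $L_1\ge t$ and $L_2\le-t$. Otherwise, read $\operatorname{sgn}(L_1+L_2)$.

If $+1$ is written, Markov's inequality gives
$$\mathbb P[L_2\le-t]\le e^{-t}\,\mathbb E[e^{-L_2}]\le Z^b,\qquad\mathbb P[L_1+L_2\le0]\le\mathbb E[e^{-(L_1+L_2)/2}]=Z^b.$$
The case of $-1$ is symmetric.

If $0$ is written, then $2L_1/b$ and $-2L_2/b$ converge in probability to the mean LLR of a cell holding the bit $0$, which may be infinite. This LLR is not constant, since the cell is symmetric and $0<Z<1$. By the strict form of Jensen's inequality, its mean exceeds $2\ln(1/Z)$. Hence $\nu(b)\to0$. ∎

*Proof of Property 5:* Define *strong* vertices of $\mathcal B_i$ as in Definition 3, but with open paths in place of enabled paths and without requiring a pulse at level $n$. If leaf $i$ is strong and carries a pulse, then it is certified. It suffices to show, by downward induction, that every boundary vertex is strong with probability at least $x\triangleq\theta/8$.

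The edges of $\mathcal B_i$ are open independently with probability $g$. Let
$$\psi(y)=1-(1-gy)^2=(1+\theta)y-g^2y^2.$$
This function is increasing on $[0,1]$, and it satisfies $\psi(x)\ge x$ and $\psi(4\theta)\le4\theta$. If the vertices $j$ levels ahead are marked independently with probability $y$, then an open path reaches a marked vertex with probability $\psi^j(y)$, the $j$-th iterate. Taking $y=1$ settles the last boundary.

Now consider a vertex at an earlier boundary. By induction, each vertex $m_1$ levels ahead has an open path to a strong vertex of the next boundary with probability at least $\psi^{m_2}(x)\ge x$. These events are independent. Thin them so that each has probability exactly $x$, and let $U$ count the vertices at which the thinned event occurs and which are reached by an open path. Then
$$\mathbb E[U]=(1+\theta)^{m_1}x=8d\theta,\qquad\mathbb P[U\ge1]=\psi^{m_1}(x)\le4\theta.$$
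It follows that $\mathbb E[U;\,U\ge d]\ge\mathbb E[U]/2$. Summing over the level at which two paths separate, we also get
$$\mathbb E[U(U-1)]=\frac{\mathbb E[U]^2}2\sum_{j=0}^{m_1-1}(1+\theta)^{-j}\le\frac{\mathbb E[U]^2}\theta,$$
so that $\mathbb E[U^2]\le2\,\mathbb E[U]^2/\theta$. The Cauchy–Schwarz inequality gives $\mathbb P[U\ge d]\ge\theta/8$. The vertex is strong whenever $U\ge d$, which completes the induction. ∎

*Proof of Property 6:* Every vertex $v\in\mathcal B_i$ above level $0$ has one predecessor $v^*$ outside $\mathcal B_i$. We say that $v$ is *hit* if $v^*$ carries a pulse. The hits are independent of $X_i$ and of the edges of $\mathcal B_i$.

Suppose that $X_i=0$ and $\hat X_i=1$, and fix the paths that certify leaf $i$. Every route through them to level $n$ contains a hit vertex. Explore them from leaf $i$ as follows. If one of the paths leaving the current boundary vertex contains a hit vertex, keep only the part leading to one such vertex. We call this part a *tail* and the boundary vertex a *terminal*. Otherwise, keep all $d$ paths and continue from their ends.

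The result is a *witness*. Its boundary vertices form a full $d$-ary tree with some number $h\ge1$ of terminals. It has $d(h-1)/(d-1)$ full paths of length $m$, and $h$ tails of lengths $t_1,\dots,t_h\in\{1,\dots,m\}$. The tails end at hit vertices $v_1,\dots,v_h$.

We first show that, for a fixed witness,
$$\mathbb P[v_1,\dots,v_h\text{ are hit}]\le\prod_{j=1}^h4d\,g^{m_2+t_j}.\tag{12}$$
For $j=1,\dots,h$, trace the pulse at $v_j^*$ backward along open edges until it meets an earlier trace or reaches a new leaf with input $1$. The edges of all traces have distinct heads, so their probabilities multiply. Given the earlier traces, the possible traces to a new leaf have total probability at most $\lambda(2g)^n=g^{2m}$.

Traces $j$ and $j'$ can meet only if $v_j$ and $v_{j'}$ are at the same level. Otherwise, they lie in disjoint subtrees of the decoder. Suppose that the last common boundary vertex of the two terminals is $k\ge1$ boundaries before them. There are at most $d^k$ such indices $j'$. The two types separate within $m_1$ steps after this vertex, and the type of a meeting vertex is a common prefix of both. The length of trace $j$ is therefore at least $(k-1)m+m_2+t_j$.

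For each $j'$ and each length, there is at most one such trace, because paths in the butterfly are unique. For large $n$, the total probability for trace $j$ is thus at most
$$g^{2m}+\sum_{k\ge1}\frac{d^kg^{(k-1)m+m_2+t_j}}{1-g}\le4d\,g^{m_2+t_j},$$
which proves (12).

We now sum over the witnesses. There are at most $4^h$ ordered full $d$-ary trees with $h$ terminals. Each full path can be chosen in at most $2^m$ ways. Its last $m_2$ edges belong to no other path of the witness, and they are all enabled with probability $\omega^{m_2}$. A tail of length $t$ can be chosen in at most $2^t$ ways. Since $2^m\omega^{m_2}\ge1$, we obtain
$$\mathbb P[\hat X_i=1|X_i=0]\le\sum_{h\ge1}\Gamma^h,\qquad\Gamma\triangleq16d\,(2^m\omega^{m_2})^{\frac d{d-1}}\,g^{m_2}\sum_{t=1}^m(2g)^t.$$
As $(2g)^m=O(1)$ and $\omega\to\omega_0$,
$$\frac{\log\Gamma}m\longrightarrow\frac d{d-1}\big(1+(1-\eta)\log\omega_0\big)-(1-\eta).$$
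This limit is negative by (9), so the sum is $e^{-\Omega(\sqrt n)}$. ∎
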